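# A Short Proof of Convergence Rates for Nearest Neighbour Regression in Metric Spaces

Claude

*Autonomous unpublished manuscript*

Koepernik showed that nearest neighbour regression on an arbitrary metric space is $L^2$-consistent, uniformly on compact subsets of the support, with pointwise rates governed by small ball probabilities. We deduce both assertions from one finite-sample inequality with a short elementary proof. The argument also gives more. It needs only a second moment of the response, works for any label-independent way of breaking ties, and doubles the exponent of the small ball term. For finite-dimensional regressors this yields the faster rate that Koepernik anticipated.

**Keywords:** Nearest neighbour regression, metric spaces, small ball probabilities, leave-one-out argument.

**MSC2020:** Primary 62G08, secondary 62G20.

## 1 Introduction

Suppose we wish to predict the fat content $Y$ of a food sample from its absorption spectrum $X$, and have a collection of samples for which both were measured. The nearest neighbour method picks the recorded spectra most similar to the new one and averages their fat contents. It needs only a distance between spectra, so it makes sense in any metric space. We would like to know whether the prediction approaches the conditional mean of $Y$ as the collection grows, and how quickly.

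For Euclidean regressors, Stone [12] proved integrated $L^p$-consistency, and Devroye [5] proved $L^p$-consistency at almost every point. In more general spaces, the integrated error is studied in [1, 7]. Local error bounds that hold with high probability or almost surely are given in [4, 9, 11], under boundedness or tail assumptions on the response. Koepernik [8, Theorem 3.1] bounds the mean squared error at a point, and proves that it vanishes uniformly on compact subsets of the support. His theorem puts no restriction on the space or on the law of $X$, and allows both the regression function and the conditional variance to be unbounded.

This unboundedness is the main difficulty. Occasionally a small ball around the query point contains too few observations, and the estimator uses distant ones whose responses may be very large. A high-probability bound can discard this event, but a mean square bound must account for it. The proof in [8], which is the only proof of the full theorem that we know, consists of five lemmas and two propositions. It treats the expectation and the variance of the estimator separately, analyses pairs of neighbours, and controls distant observations by a permutation argument and Hölder's inequality.

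Our proof has two steps. Conditioning on the regressors bounds the entire error by the average of one non-negative function over the neighbours, so pairs of neighbours never appear. Next, an observation outside a ball is selected only if too few of the *other* observations lie inside. That event is independent of the observation in question, so the expectation factorises, and only a binomial tail remains.

Each ingredient has been used before. The conditional bias–variance decomposition is standard [6, Chapter 6]. Choosing a ball of prescribed probability and applying a binomial tail bound is the method of [3] and [11, Proposition 1]. Closest to our argument is the work of Györfi, Pestov, Walk and Weiss [7, Section 2]. They express the probability of selecting a point through the other $n-1$ observations, and their Lemma 2, proved by a beta mixture representation, has a remainder of the same form as ours. They study the integrated error, in separable spaces without distance ties. A similar leave-one-out count for a single neighbour appears in [2]. Our contribution is to observe that a one-sided version of this count, which is unaffected by ties, suffices for all of Koepernik's theorem.

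Section 2 fixes notation, Section 3 states the results, and Section 4 gives examples. All results are proved in Section 5, without appeal to the works above.

## 2 Preliminaries and Setup

Let $X$ be a random element of a metric space $(E,\rho)$ with its Borel $\sigma$-algebra, and let $Y$ be a real random variable. We keep the notation of [8].

### 2.1 Conditional Moments

Fix a conditional distribution of $Y$ given $X$. Wherever the moments exist, put

$$m_k(x):=\mathbb E[Y^k\mid X=x],\qquad m:=m_1,\qquad v:=m_2-m^2 .$$

### 2.2 Nearest Neighbour Estimation

Let $(X_i,Y_i)$, $i\in\mathbb N$, be independent copies of $(X,Y)$, and let $k_n\in\{1,\dots,n\}$ satisfy $k_n\to\infty$ and $k_n/n\to0$. Write $I_n(x)$ for the set of indices of the $k_n$ points among $X_1,\dots,X_n$ nearest to $x$. Ties may be broken by any measurable rule that uses only these points and auxiliary randomness independent of the sample. This includes the uniformly random rule of [8]. The estimators of $m_k$ and $v$ are

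$$\widehat m_k^{(n)}(x):=\frac1{k_n}\sum_{i\in I_n(x)}Y_i^k,\qquad \widehat v^{(n)}(x):=\widehat m_2^{(n)}(x)-\widehat m_1^{(n)}(x)^2 .$$

### 2.3 Small Ball Probabilities

Let $\overline B(x,\delta)$ be the closed ball of radius $\delta\ge0$ around $x$, and put

$$p_x(\delta):=\mathbb P\big(X\in\overline B(x,\delta)\big),\qquad p_x^{-1}(\varepsilon):=\inf\{\delta\ge0: p_x(\delta)\ge\varepsilon\},$$

with $\inf\emptyset=\infty$. The support $\mathrm S(X)$ consists of those $x$ with $p_x(\delta)>0$ for all $\delta>0$. For $x\in\mathrm S(X)$,

$$p_x^{-1}(\varepsilon)\to0\ \text{ as }\varepsilon\downarrow0,\qquad\text{and}\qquad p_x\big(p_x^{-1}(\varepsilon)\big)\ge\varepsilon\ \text{ if }p_x^{-1}(\varepsilon)<\infty. \tag{1}$$

The first fact holds because $p_x^{-1}(\varepsilon)\le\delta$ once $\varepsilon\le p_x(\delta)$, and the second because $p_x$ is right-continuous.

## 3 Main Results

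We call $h\colon E\to\mathbb R$ *$\gamma$-Hölder at $x$* if there is $L>0$ such that $|h(z)-h(x)|\le L\rho(z,x)^\gamma$ for all $z$ in a neighbourhood of $x$. The condition in [8], which compares any two points near $x$, implies this one.

**Theorem 3.1.** *Let $k\in\mathbb N$, and assume that $\|Y\|_{L^{2k}}<\infty$ and that $m_{2k}$ is locally bounded.*

*(i) If $m_k$ is continuous, then for every compact $C\subset \mathrm S(X)$,*

$$\sup_{x\in C}\big\|\widehat m_k^{(n)}(x)-m_k(x)\big\|_{L^2}\to0,\qquad n\to\infty .$$

*(ii) Let $m_k$ be $\gamma$-Hölder at $x\in\mathrm S(X)$, where $\gamma\in(0,1]$, and let $0<\alpha_n=o(n/k_n)$. Then there is $c>0$ such that, for all $n$,*

$$\big\|\widehat m_k^{(n)}(x)-m_k(x)\big\|_{L^2}^2\le c\left(\frac1{k_n}+p_x^{-1}\Big((1+\alpha_n)\frac{k_n}n\Big)^{2\gamma}+\frac n{k_n}\exp\Big(-\frac{k_n}2\frac{\alpha_n^2}{1+\alpha_n}\Big)\right). \tag{2}$$

*For $\alpha_n=1$ this reads*

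$$\big\|\widehat m_k^{(n)}(x)-m_k(x)\big\|_{L^2}^2\le c\left(\frac1{k_n}+p_x^{-1}\Big(\frac{2k_n}n\Big)^{2\gamma}+\frac n{k_n}\mathrm e^{-k_n/4}\right). \tag{3}$$

**Theorem 3.2.** *If $\|Y\|_{L^4}<\infty$, $m$ and $m_2$ are continuous, and $m_4$ is locally bounded, then $\sup_{x\in C}\|\widehat v^{(n)}(x)-v(x)\|_{L^1}\to0$ for every compact $C\subset\mathrm S(X)$.*

**Remark 3.3.** These statements contain Theorems 3.1 and 3.2 of [8], which assume a moment of some order $p>2k$ and $p>4$, respectively. With $q=p/(p-k)\in(1,2)$, the bound in [8] is

$$c\left(\frac1{k_n}+p_x^{-1}\Big((1+\alpha_n)\frac{k_n}n\Big)^{\gamma}+n^2\exp\Big(-\frac{k_n}{2q}\frac{\alpha_n^2}{1+\alpha_n}\Big)\right).$$

By Eq. (1), the radius in the middle term is eventually at most $1$. From then on, each term here is at least the corresponding term of Eq. (2). The finitely many earlier $n$ affect only $c$. In the same way, Eq. (3) implies the special case in [8] with remainder $n^2\mathrm e^{-k_n/8}$.

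## 4 Examples

Lower bounds on $p_x$ turn Eq. (3) into explicit rates.

**Corollary 4.1.** *Let $k$, $x$ and $\gamma$ satisfy the assumptions of Theorem 3.1(ii), and let $c_1,c_2,s,\beta>0$.*

*(i) If $p_x(\delta)\ge c_1\delta^s$ for all small $\delta>0$, and $k_n\sim n^{2\gamma/(2\gamma+s)}$, then*

$$\big\|\widehat m_k^{(n)}(x)-m_k(x)\big\|_{L^2}=O\big(n^{-1/(2+s/\gamma)}\big).$$

*(ii) If $p_x(\delta)\ge c_1\exp(-c_2\delta^{-1/\beta})$ for all small $\delta>0$, and $k_n\sim n^a$ with $a\in(0,1)$, then*

$$\big\|\widehat m_k^{(n)}(x)-m_k(x)\big\|_{L^2}=O\big((\log n)^{-\gamma\beta}\big).$$

Part (i) is the finite-dimensional case. It replaces the rate $n^{-1/(2+2s/\gamma)}$ of [8, Theorem 4.3] by the familiar Euclidean one, as anticipated in [8, Remark 4.4(ii)].

The hypothesis of part (ii) is the small ball estimate used for Gaussian processes in [8, Theorem 4.6], where the resulting rate is $(\log n)^{-\gamma\beta/2}$. For example, it holds with $\beta=1/2$ for Brownian motion on $[0,1]$ under the supremum norm, at every $x$ in the Cameron–Martin space [10].

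**Remark 4.2.** The moment order $2k$ in Theorem 3.1 cannot be lowered. Give $E=\{0,1,2,\dots\}$ the discrete metric and break ties uniformly. Let $\mathbb P(X=j)=2^{-j-1}$ and $Y=2^{X/(2k)}$. Every function on $E$ is locally constant, and $Y\in L^p$ for all $p<2k$. If none of $X_1,\dots,X_n$ equals $0$, then $1\in I_n(0)$ with conditional probability $k_n/n$. Hence, for every $n$,

$$\mathbb E\big[\widehat m_k^{(n)}(0)^2\big]\ge\frac{2^{-(n-1)}}{nk_n}\,\mathbb E\big[Y^{2k}\mathbf 1_{\{X\ne0\}}\big]=\infty .$$

## 5 Proofs

Everything follows from one inequality.

**Proposition 5.1.** *Assume that $\|Y\|_{L^2}<\infty$ and that $m_2$ is finite everywhere. Let $n\in\mathbb N$, $x\in E$ and $\alpha>0$, and let $B$ be a closed ball centred at $x$ with $\mathbb P(X\in B)\ge(1+\alpha)k_n/n$. Then*

$$\big\|\widehat m_1^{(n)}(x)-m(x)\big\|_{L^2}^2\le\frac{\sup_B m_2}{k_n}+\sup_{B}|m-m(x)|^2+\|Y-m(x)\|_{L^2}^2\,\frac n{k_n}\exp\Big(-\frac{k_n}2\frac{\alpha^2}{1+\alpha}\Big). \tag{4}$$

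*Proof.* Write $K=k_n$ and $I=I_n(x)$, and put

$$g(z):=\frac{v(z)}K+\big(m(z)-m(x)\big)^2\ge0 .$$

Then $\sup_B g$ is at most the sum of the first two terms on the right of Eq. (4). Also, $g(X)\le\mathbb E[(Y-m(x))^2\mid X]$, so $\mathbb E[g(X)]\le\|Y-m(x)\|_{L^2}^2$.

Let $\mathcal G$ be generated by $X_1,\dots,X_n$ and the tie-breaking randomness. Given $\mathcal G$, the set $I$ is fixed, and the $Y_i$ are independent with means $m(X_i)$ and variances $v(X_i)$. By convexity of the square,

$$\mathbb E\Big[\big(\widehat m_1^{(n)}(x)-m(x)\big)^2\,\Big|\,\mathcal G\Big]=\frac1{K^2}\sum_{i\in I}v(X_i)+\Big(\frac1K\sum_{i\in I}\big(m(X_i)-m(x)\big)\Big)^2\le\frac1K\sum_{i\in I}g(X_i).$$

Let $N_i$ be the number of $j\le n$ with $j\ne i$ and $X_j\in B$. If $i\in I$ and $X_i\notin B$, then $N_i<K$, because every point of $B$ is strictly closer to $x$ than $X_i$ is. Therefore

$$\frac1K\sum_{i\in I}g(X_i)\le\sup_Bg+\frac1K\sum_{i=1}^ng(X_i)\mathbf 1_{\{N_i<K\}} .$$

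Since $N_i$ is independent of $X_i$, taking expectations gives

$$\big\|\widehat m_1^{(n)}(x)-m(x)\big\|_{L^2}^2\le\sup_Bg+\frac nK\,\mathbb E[g(X)]\,\mathbb P(N_1<K).$$

It remains to apply Chernoff's bound, which we derive for completeness. Put $u=\mathbb P(X\in B)$ and $N=N_1+\mathbf 1_{\{X_1\in B\}}$, so that $N$ is $\mathrm{Bin}(n,u)$-distributed. Markov's inequality for $(1+\alpha)^{-N}$ and the assumption $nu\ge(1+\alpha)K$ give

$$\mathbb P(N_1<K)\le\mathbb P(N\le K)\le(1+\alpha)^K\Big(1-\frac{u\alpha}{1+\alpha}\Big)^n\le \mathrm e^{-K(\alpha-\log(1+\alpha))}.$$

Finally, $\alpha-\log(1+\alpha)=\int_0^\alpha\frac{t}{1+t}\,\mathrm dt\ge\frac{\alpha^2}{2(1+\alpha)}$. $\square$

*Proof of Theorem 3.1.* Replacing $Y$ by $Y^k$ reduces the theorem to $k=1$. For $x\in\mathrm S(X)$ and $0<\alpha_n=o(n/k_n)$, put

$$r_n:=p_x^{-1}\big((1+\alpha_n)k_n/n\big).$$

By Eq. (1), $r_n\to0$, and $p_x(r_n)\ge(1+\alpha_n)k_n/n$ for large $n$.

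(ii) For large $n$, the ball $B=\overline B(x,r_n)$ lies in a fixed neighbourhood of $x$ on which $m_2$ is bounded and the Hölder estimate holds. Then $\sup_B|m-m(x)|^2\le L^2r_n^{2\gamma}$, and Eq. (4) gives Eq. (2). For the finitely many remaining $n$ we enlarge $c$, which is possible because $|\widehat m_1^{(n)}(x)|\le\sum_{i\le n}|Y_i|\in L^2$.

(i) Suppose the claim fails. By compactness, along a subsequence there are points $x_n\to x\in C$ for which $\|\widehat m_1^{(n)}(x_n)-m(x_n)\|_{L^2}$ stays bounded away from $0$. Take $\alpha_n=\sqrt{n/k_n}\ge1$, and define $r_n$ at the limit point $x$ as above. The ball

$$B_n:=\overline B\big(x_n,\;r_n+\rho(x_n,x)\big)$$

contains $\overline B(x,r_n)$, so Eq. (4) applies to $x_n$, $\alpha_n$ and $B_n$ for large $n$.

The balls $B_n$ eventually lie in any given neighbourhood of $x$. Hence the first term of Eq. (4) tends to $0$ by local boundedness of $m_2$, and the second by continuity of $m$. The third is $O(n\mathrm e^{-\sqrt n/4})$, because $m(x_n)$ is bounded and $k_n\alpha_n^2/(1+\alpha_n)\ge k_n\alpha_n/2\ge\sqrt n/2$. So the error at $x_n$ tends to $0$, a contradiction. $\square$

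*Proof of Theorem 3.2.* Put $D_k=\widehat m_k^{(n)}(x)-m_k(x)$. Then $\widehat v^{(n)}(x)-v(x)=D_2-D_1^2-2m(x)D_1$, so

$$\big\|\widehat v^{(n)}(x)-v(x)\big\|_{L^1}\le\|D_2\|_{L^2}+\|D_1\|_{L^2}^2+2|m(x)|\,\|D_1\|_{L^2}.$$

Since $m$ is bounded on $C$, the claim follows from Theorem 3.1(i) with $k=1$ and $k=2$. $\square$

*Proof of Corollary 4.1.* In both cases $k_n\ge4\log n$ eventually, and then the last term of Eq. (3) is at most the first. As $\varepsilon\downarrow0$, the hypotheses give $p_x^{-1}(\varepsilon)=O(\varepsilon^{1/s})$ in case (i), and $p_x^{-1}(\varepsilon)=O((\log(1/\varepsilon))^{-\beta})$ in case (ii). The squared error is therefore

$$O\Big(\frac1{k_n}+\Big(\frac{k_n}n\Big)^{2\gamma/s}\Big)\qquad\text{and}\qquad O\Big(\frac1{k_n}+\Big(\log\frac n{k_n}\Big)^{-2\gamma\beta}\Big),$$

respectively. Substituting $k_n$ and taking square roots gives the stated rates. $\square$
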